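\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Pairwise Approach to Learning Random Utility Models\\ with Arbitrarily Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random utility model, the label $Y\in\{1,\ldots,K\}$ attached to an input $X$ maximizes $f(X,y)+\xi_y$, where $f$ is an unknown score and $\xi$ is an unobserved noise vector with known law. Without noise, linear scores are known to be learnable from a number of examples that does not depend on $K$. This article determines when the same holds with hidden noise, for general scores. Suppose that the differences $f(x,k)-f(x,l)$ form a class of pseudo-dimension $d$ and that the noise law is a mixture of $m$ product laws. We prove that the worst-case minimax risk of estimating the posterior probabilities from $n$ examples, in squared Hellinger distance, is of order
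\[
\min\left\{1,\ \frac dn\log\frac{en\min\{m,K\}}{d}\right\}.
\]
In particular, for \textit{every} independent noise, the number of labels plays no role, whereas a single Gaussian factor shared by the labels can cost $\log K$. No boundedness, smoothness, convexity or tail condition is required, and the upper bound is robust to misspecification. It also covers sparsemax, the other separably regularized choice rules and best-of-$r$ sampling. No estimator that returns a member of the model can achieve it. Ours represents the noise by a ranking of a continuum of tickets and locates the top of this ranking through pairwise duels.
\end{abstract}

\section{INTRODUCTION}

Let $(X,Y)$ be a random pair, where the input $X$ has unknown law $\mu$ on a measurable space $\X$ and the label $Y$ belongs to $\Y=\{1,\ldots,K\}$, $K\geq2$. From independent copies of $(X,Y)$, one wishes to estimate the posterior probabilities $\eta_y(x)=\p\{Y=y\mid X=x\}$. The discrepancy between two conditional laws $p$ and $q$ is measured by the squared Hellinger distance
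\[
h^2(p,q)=\frac12\,\E\sum_{y\in\Y}\left(\sqrt{p_y(X)}-\sqrt{q_y(X)}\right)^2 .
\]
When labels are products in a catalogue, routes or sentences, $K$ is far larger than the sample size and a model is needed. \textit{Random utility models}, see \cite{Thurstone}, \cite{McFadden} or \cite{Train}, are the classical choice. Given a class $\F$ of scores $f:\X\times\Y\to\mathbb{R}$, they set
\begin{equation}\label{eq:rum}
p_{f,y}(x)=\p\Big\{y=\mathop{\rm arg\,max}_{k\in\Y}\ \big(f(x,k)+\xi_k\big)\Big\},
\end{equation}
ties going to the smallest index. The law of the noise $\xi\in\mathbb{R}^K$ is known and may depend on $x$, but $\xi$ itself is never observed. Independent Gumbel variables give the softmax model, and Gaussian variables give the probit model.

The question studied here is whether the sample size needed to learn \eqref{eq:rum} must grow with $K$. For linear scores in dimension $d$ and $\xi=0$, \cite{DS14} showed that it need not: order $d$ examples suffice for constant accuracy, although some empirical risk minimizers require $d\log K$. Their learner uses the inequalities $f(X_i,Y_i)\geq f(X_i,k)$ that each example certifies. Hidden noise removes these inequalities, and $p_{f,y}(x)$ becomes a function of all $K$ scores. For Gumbel noise, the ratio $p_{f,k}/p_{f,l}$ still involves two scores only, but this property singles out the Gumbel law among i.i.d. noises, see \cite{Yellott}.

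The general theory of conditional density estimation does not answer the question. Its distribution-free bounds involve either the {\sc VC}-subgraph dimension of the densities, as in \cite{BB18} and, for one-parameter exponential families, \cite{BC20}, or their empirical entropy, as in \cite{BFR23}. These quantities can grow without bound with $K$ even when the score differences have dimension one, see Proposition \ref{prop:proper}. To our knowledge, the question was open for general independent noise, and already for i.i.d. Gaussian noise with nonlinear scores.

We show that the answer is governed by the dependence between the noise coordinates. If they are independent, with arbitrary laws, the risk is $O((d/n)\log(en/d))$ for every $K$, where $d$ is the pseudo-dimension of the score differences. This is the rate of the two-label problem. If they are independent given a latent class taking $m$ values, the additional price is $(d/n)\log\min\{m,K\}$. Both terms are optimal in the worst case. The proof replaces each label by a half-line of \textit{tickets}, one for each value its noise may take. A score ranks all the tickets, and the observed label is that of a ticket near the top. We learn, through duels between tickets, a set of small total length that contains the relevant tickets. Once restricted to this set, the model has a cover whose size does not depend on $K$.

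Section \ref{sec:prel} fixes the setting and derives the bound that standard tools provide. Section \ref{sec:main} contains the ticket representation, the estimator and the main theorems. Further models covered by the analysis are described in section \ref{sec:ex}, and section \ref{sec:concl} discusses what remains to be done. All proofs can be found in the Appendix.

\section{PRELIMINARIES}\label{sec:prel}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. To avoid measurability issues, $\F$ is countable and enumerated, and every choice within $\F$ picks the first eligible element. We write $\TV$ for the total variation distance between probability vectors and use the inequality $h^2(p,q)\leq\E\,\TV(p(X),q(X))$.

\subsection{Scores, Noise and Pairwise Comparisons}

The complexity of $\F$ is measured on pairs of labels. We say that $\F$ has \textit{pairwise dimension} at most $d\geq1$ if the sets
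\[
\{(x,k,l,t)\in\X\times\Y^2\times\mathbb{R}:\ f(x,k)-f(x,l)>t\},\qquad f\in\F,
\]
form a class of {\sc VC} dimension at most $d$. This holds for linear scores $\langle\theta,\phi(x,y)\rangle$, $\theta\in\mathbb{R}^d$, whatever the feature map $\phi$. Allowing weak inequalities at some points does not increase the dimension: shattering involves finitely many scores, so such a threshold $t$ may be lowered slightly. By Sauer's lemma, see \cite{DGL96}, a list of $s\geq d$ comparisons has at most $e^{H(s)}$ outcome patterns as $f$ ranges over $\F$, where
\[
H(s)=d\log(es/d).
\]

The noise is said to have \textit{$m$ classes} if its law at each $x$ is a mixture, with weights $w_1(x),\ldots,w_m(x)$, of $m$ laws with independent coordinates. Thus $m=1$ means independence. By convention, $m=\infty$ means that the noise law is arbitrary.

\subsection{Selection from an Empirical Cover}

The following fact belongs to the theory of $\rho$-estimation of \cite{BB18}. Its derivation is recalled in the Appendix.

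\begin{lemma}\label{lem:select}
Let $\Q$ be a finite set of conditional laws. From $n$ independent copies of $(X,Y)$, and without knowing $\mu$, one can select $\widehat q\in\Q$ such that
\[
\E\,h^2(\eta,\widehat q)\leq C\left(\min_{q\in\Q}h^2(\eta,q)+\frac{\log(2|\Q|)}{n}\right).
\]
\end{lemma}

A finite set can be produced by empirical covering, as in \cite{BK96}: simulate the noise at each training input and keep one score for each pattern of outcomes of the duels between labels. This gives the benchmark below.

\begin{proposition}\label{prop:base}
Let $\F$ have pairwise dimension at most $d\leq n$ and let the noise law be arbitrary. There is an estimator $\widehat\eta$ based on $2n$ examples such that, for every law of $(X,Y)$,
\[
\E\,h^2(\eta,\widehat\eta)\leq C\left(\inf_{f\in\F}h^2(\eta,p_f)+\frac dn\log\frac{enK}{d}\right).
\]
\end{proposition}

When labels are sequences, $\log K$ is proportional to their length. The purpose of the next section is to remove this factor.

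\section{LEARNING WITH MANY LABELS}\label{sec:main}

We first rewrite \eqref{eq:rum} in terms of rankings, then describe the estimator and state its guarantees.

\subsection{Random Utility as Ticket Ranking}

A \textit{ticket} is a pair $z=(y,\tau)\in\Y\times(0,\infty)$. Tickets are measured by $\lambda$, the product of the counting and Lebesgue measures. Suppose that each $f\in\F$ and each class $j\in\{1,\ldots,m\}$ come with a measurable utility $u_{f,j}(x,y,\tau)\in[-\infty,\infty)$ that is nonincreasing in $\tau$. We write $z\succ_{f,x,j}z'$, and say that $z$ \textit{beats} $z'$, if $z$ has the larger utility, or if the utilities are equal and $z$ precedes $z'$ lexicographically. This is a strict total order in which $(y,\tau)$ beats $(y,\tau')$ whenever $\tau<\tau'$. The \textit{rank} of a ticket is
\[
R_{f,j}(x,z)=\lambda\{z':\ z'\succ_{f,x,j}z\}.
\]
Let $\kappa:[0,\infty]\to[0,1]$ be nonincreasing, with $\int_0^\infty\kappa(t)dt=1$ and $\int_0^\infty t\kappa(t)dt\leq1$. Given known mixture weights $w_j(x)$, the associated \textit{ticket model} is
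\begin{equation}\label{eq:ticket}
p_{f,y}(x)=\sum_{j=1}^m w_j(x)\int_0^\infty\kappa\big(R_{f,j}(x,y,\tau)\big)\,d\tau .
\end{equation}
In words, one draws a class, then a ticket whose rank has density $\kappa$, and reveals only the label of this ticket. Our sole hypothesis bears on duels.

\begin{assumption}\label{hyp:vc}
The sets $\{(x,j,z,z'):\ z\succ_{f,x,j}z'\}$, $f\in\F$, form a class of {\sc VC} dimension at most $d$, with $d\geq1$.
\end{assumption}

\begin{lemma}\label{lem:ticket}
(i) In every ticket model, $\lambda\{z:R_{f,j}(x,z)\leq t\}=t$ for all $t>0$. Hence $p_f(x)$ is a probability vector.

(ii) A random utility model whose noise has $m<\infty$ classes is a ticket model with $\kappa(t)=e^{-t}$. It satisfies Assumption \ref{hyp:vc} if $\F$ has pairwise dimension at most $d$.
\end{lemma}

Reading a label as the top of a hidden ranking and combining one-versus-one duels are techniques used by \cite{CV20} for a fixed number of labels, see also \cite{HT98}. Here the contestants are tickets, and the winning ticket is only partly observed.

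\subsection{The Pairwise Approach}\label{subsec:algo}

The sample has size $3n$, with $n\geq d$, and is split into three blocks of size $n$. We set
\begin{equation}\label{eq:param}
L=\lceil n/d\rceil,\qquad N=16mL^2,\qquad \Lambda=16NmL,\qquad M=\Lambda^2L^2 .
\end{equation}
The \textit{quota} of a label is the length of its tickets of rank at most $L$:
\[
a_{f,j}(x,y)=\int_0^\infty\I\{R_{f,j}(x,y,\tau)\leq L\}\,d\tau,\qquad a_f(x,y)=\max_{j\leq m}a_{f,j}(x,y).
\]
The first block is used to learn an upper bound on the quotas of the unknown score. This bound may be loose by a polynomial in $mL$, since only its logarithm will matter.

\medskip\noindent{\bf Voters.} Say that $f$ \textit{dominates} $g$ at $(x,y)$ if $a_f(x,y)>Na_g(x,y)$. For each subset $T$ of the first block, let
\begin{equation}\label{eq:voter}
f_T\in\mathop{\rm arg\,min}_{g\in\F}\ \max_{f\in\F}\ \#\{i\in T:\ f\text{ dominates }g\text{ at }(X_i,Y_i)\}.
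\end{equation}
A single $f_T$ may put entirely wrong labels on top at a new input. Only its votes in duels are used.

\medskip\noindent{\bf Envelope.} A \textit{pool} is a set $S=\{(y,\tau):\tau\leq s_y\}$, where the $s_y$ are nonnegative rationals with sum $8mL$. Given $2m$ tickets called challengers, $f$ \textit{eliminates} $z$ at $x$ if, for every class $j$, some challenger beats $z$ in the order $\succ_{f,x,j}$. Let $\pi_x(z,S)$ be the probability that $f_T$ eliminates $z$ at $x$, when $T$ is a uniformly random subset of the first block and the challengers are drawn independently and uniformly from $S$. The surviving tickets are
\begin{equation}\label{eq:survive}
E_x=\{z:\ \pi_x(z,S)<1/2\text{ for every pool }S\}.
\end{equation}
By transitivity, the surviving tickets of label $y$ form an initial interval, whose length we denote by $\ell(x,y)$.

\begin{lemma}\label{lem:size}
For every sample and every $x$, we have $\sum_y\ell(x,y)\leq8mL$.
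\end{lemma}

Put $b(x,y)=2N\ell(x,y)$, and increase $b(x,1)$ if necessary so that $\sum_yb(x,y)=\Lambda$. The \textit{envelope} is the set $B_x=\{(y,\tau):\tau\leq b(x,y)\}$. With the restricted ranks $R^B_{f,j}(x,z)=\lambda\{z'\in B_x:z'\succ_{f,x,j}z\}$, define
\begin{equation}\label{eq:restricted}
q_{f,y}(x)=\sum_{j=1}^mw_j(x)\int_0^{b(x,y)}\kappa\big(R^B_{f,j}(x,y,\tau)\big)\,d\tau+\I\{y=1\}\int_\Lambda^\infty\kappa(t)\,dt .
\end{equation}
The proof of Lemma \ref{lem:ticket} shows that $q_f(x)$ is a probability vector. The remaining two blocks are used to cover this restricted model and to select from the cover, see Fig. \ref{fig:algo}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\begin{center}{\sc Pairwise Estimation of a Ticket Model}\end{center}
\begin{enumerate}
\item[] {\bf Inputs.} A ticket model, its dimension bound $d$, three blocks of $n$ examples.
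\item ({\sc Voters.}) Compute $f_T$ by \eqref{eq:voter} for every subset $T$ of the first block.
\item ({\sc Envelope.}) Define $B_x$ from the survivors \eqref{eq:survive}, and $q_f$ by \eqref{eq:restricted}.
\item ({\sc Cover.}) For each input $X_i$ of the second block, draw $M$ independent pairs of independent uniform tickets from $B_{X_i}$. Every $f\in\F$ decides these duels in each of the $m$ classes. Keep one $f$ for each pattern of outcomes, and call the resulting set $\widehat\F$.
\item[] {\bf Output.} The law $\widehat\eta$ selected from $\{q_f:f\in\widehat\F\}$ by Lemma \ref{lem:select} on the third block.
\end{enumerate}
\end{minipage}}
\caption{The estimator of Theorem \ref{thm:main}.}\label{fig:algo}
\end{figure}

\subsection{Statistical Guarantees}

The main result holds for every law of $(X,Y)$, whether or not it belongs to the model. Its constant does not depend on $K$, on the utilities or on $\kappa$.

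\begin{theorem}\label{thm:main}
Consider a ticket model with $m$ classes that satisfies Assumption \ref{hyp:vc}, and let $n\geq d$. The estimator of Fig. \ref{fig:algo} satisfies
\[
\E\,h^2(\eta,\widehat\eta)\leq C\left(\inf_{f\in\F}h^2(\eta,p_f)+\frac dn\log\frac{emn}{d}\right).
\]
In particular, this holds with $m=1$ for every random utility model with independent noise and pairwise dimension at most $d$.
\end{theorem}

\begin{remark}{\sc (Learning the noise)}
Assumption \ref{hyp:vc} does not require the noise to be additive. Unknown parameters of the noise marginals, such as label-dependent variances, may be included in $f$, provided that $d$ accounts for them.
\end{remark}

We now turn to optimality. Define
\[
\mathcal{M}(n,d,K,m)=\sup_{\text{model}}\ \inf_{\widehat\eta}\ \sup_{\mu,\ f\in\F}\ \E\,h^2(p_f,\widehat\eta).
\]
The first supremum runs over all random utility models with $K$ labels, pairwise dimension at most $d$ and $m$ noise classes. The estimator knows the model and sees $n$ examples with $X\sim\mu$ and $\eta=p_f$.

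\begin{theorem}\label{thm:minimax}
For all $1\leq d\leq n$, $K\geq2$ and $1\leq m\leq\infty$,
\[
c\,\varrho\leq\mathcal{M}(n,d,K,m)\leq C\,\varrho,\qquad\text{where}\quad\varrho=\min\left\{1,\ \frac dn\log\frac{en\min\{m,K\}}{d}\right\}.
\]
\end{theorem}

\begin{remark}\label{rem:gauss}{\sc (Gaussian noise)}
Both extremes occur among probit models. A diagonal covariance gives a rate free of $K$. For the rank-one noise $\xi_y=yG$, with $G$ standard Gaussian, the proof of Theorem \ref{thm:minimax} gives the lower bound $c\min\{1,(d/n)\log K\}$ whenever $K=2^k+2$ with $k\geq3$.
\end{remark}

The estimator of Theorem \ref{thm:main} generally lies outside the model. This cannot be avoided, as the following adaptation of an example of \cite{DSBS11} and \cite{DS14} shows.

\begin{proposition}\label{prop:proper}
For every $n\geq1$, there is a random utility model with i.i.d. standard Gaussian noise, pairwise dimension at most $1$ and $K\leq16^n$ such that every estimator $\widehat f\in\F$ based on $n$ examples satisfies
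\[
\sup_{\mu,\ f\in\F}\E\,h^2(p_f,p_{\widehat f})\geq1/4 .
\]
Moreover, for some input law, the model consists of $K-1$ laws at mutual squared distance at least $1/4$.
\end{proposition}

Thus neither maximum likelihood nor $\rho$-estimation over the model attains the rate of Theorem \ref{thm:main}, and the rate does not follow from a bound on the entropy of the model.

\section{EXAMPLES}\label{sec:ex}

In each example below, $m=1$ and the utility is the sum of $f(x,y)$ and a known function of $(x,y,\tau)$. Every duel is then either a threshold on a score difference or independent of $f$. Hence Assumption \ref{hyp:vc} holds with $d$ the pairwise dimension of $\F$.

\medskip\noindent{\bf Neural scores.} Let $f$ be computed from a fixed representation of $(x,y)$ by a ReLU network with $s\geq2$ weights and $D$ layers. A score difference is computed by a network about twice as large, so that $d=O(sD\log s)$ by the bound of \cite{BHLM19}. For Gaussian, Cauchy, discrete or any other independent noise, the estimation term is $O(sD\log(s)\log(en)/n)$. It involves neither $K$ nor the size of the weights.

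\medskip\noindent{\bf Regularized choice.} Let $p_f(x)$ maximize $\sum_y\{p_yf(x,y)-\Omega_{x,y}(p_y)\}$ over probability vectors, where each known function $\Omega_{x,y}$ is continuous and strictly convex on $[0,1]$. This includes softmax, the sparsemax of \cite{MA16}, the Tsallis family of \cite{BMN20}, and policies regularized toward a positive reference law by the $\chi^2$ divergence. Take $u_f=f(x,y)-\Omega_{x,y}'(\tau)$ for $\tau<1$, using the right derivative, and $u_f=-\infty$ otherwise. Up to a constant, the objective is the integral of $u_f$ over $\{(y,\tau):\tau\leq p_y\}$. Among sets of measure one, this integral is maximized by the tickets of rank at most one. We obtain \eqref{eq:ticket} with $\kappa(t)=\I\{t\leq1\}$.

\medskip\noindent{\bf Best-of-$r$ sampling.} Draw $r$ labels independently from a known law $\nu(x)$ and reveal only the one with the highest score. Take $u_f=f(x,y)$ for $\tau\leq r\nu_y(x)$, and $u_f=-\infty$ otherwise. The procedure amounts to keeping the best of $r$ uniform tickets of finite utility. We obtain \eqref{eq:ticket} with $\kappa(t)=(1-t/r)^{r-1}\I\{t\leq r\}$, whose mean is $r/(r+1)$. The risk bound depends neither on $K$ nor on $r$.

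\section{CONCLUSION}\label{sec:concl}

We have determined, up to universal constants, the worst-case cost of learning a random utility model whose score differences have finite pseudo-dimension. Under independent noise, any number of labels can be handled at the rate of the two-label problem. Dependence adds a term logarithmic in the number of latent classes, until this number reaches $K$. These results concern sample size only: the estimator ranges over all subsamples and is not computationally efficient. Whether the same rate can be reached with few calls to an optimization oracle over $\F$ is left open.

\section*{APPENDIX - TECHNICAL DETAILS}

We repeatedly use the following consequence of Jensen's inequality: if $V_1,\ldots,V_k$ satisfy $\E e^{V_i}\leq e^v$, then $\E\max_iV_i\leq\log k+v$.

\subsection*{Proof of Lemma \ref{lem:select}}

Let $\psi(t)=(t-1)/(t+1)$, with $\psi(\infty)=1$, and put $\psi_{q,q'}=\psi\big(\sqrt{q'_Y(X)/q_Y(X)}\big)$, with $0/0=1$ and $t/0=\infty$ for $t>0$. Proposition 3 in \cite{BB18}, applied to densities with respect to the product of $\mu$ and the counting measure, gives
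\[
\E\,\psi_{q,q'}\leq4h^2(\eta,q)-\tfrac38h^2(\eta,q'),\qquad
\E\,\psi_{q,q'}^2\leq3\sqrt2\,\big(h^2(\eta,q)+h^2(\eta,q')\big).
\]
Let $\Psi(q,q')=-\Psi(q',q)$ be the sum of $\psi_{q,q'}$ over the sample, and let $\widehat q$ minimize $\max_{q'\in\Q}\Psi(q,q')$. Let $\bar q$ be closest to $\eta$ in $\Q$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, all $q\in\Q$ satisfy
\[
\Psi(\bar q,q)\leq\Gamma-cnh^2(\eta,q),\qquad\text{where }\Gamma=C\big(nh^2(\eta,\bar q)+\log|\Q|+t\big).
\]
On this event, $cnh^2(\eta,\widehat q)\leq\Gamma+\Psi(\widehat q,\bar q)\leq\Gamma+\max_q\Psi(\bar q,q)\leq2\Gamma$. It remains to integrate over $t>0$.

\subsection*{Proof of Proposition \ref{prop:base}}

We isolate the standard covering argument, which is needed again later. It applies to any family of comparisons whose outcomes, as $f$ varies, form a class of {\sc VC} dimension at most $d\leq n$.

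\begin{lemma}\label{lem:cover}
Let $\omega,\omega_1,\ldots,\omega_n$ be i.i.d. lists of $s$ comparisons. Let $\widehat\F$ contain one element of $\F$ for each pattern of outcomes on $\omega_1,\ldots,\omega_n$. Fix $\bar f\in\F$, and let $g\in\widehat\F$ have the same pattern as $\bar f$. Then $\log|\widehat\F|\leq H(ns)$ and
\[
\p\{g\text{ and }\bar f\text{ disagree on some comparison of }\omega\}\leq2H(2ns)/n .
\]
\end{lemma}

\noindent{\bf Proof.} The first claim is Sauer's lemma. Let $\varphi_f(\omega)$ indicate that $f$ and $\bar f$ disagree somewhere on $\omega$. Take independent copies $\omega_i'$ and set $D_i(f)=\varphi_f(\omega_i')-\varphi_f(\omega_i)$. Since $\varphi_g(\omega_i)=0$, we have $\varphi_g(\omega_i')=2D_i(g)-D_i(g)^2$. Therefore
\[
n\,\E\varphi_g(\omega)\leq\E\max_f\sum_{i=1}^n\big(2D_i(f)-D_i(f)^2\big)=2\,\E\max_f\sum_{i=1}^n\big(\sigma_iD_i(f)-D_i(f)^2/2\big),
\]
where the $\sigma_i$ are independent uniform signs, introduced by swapping $\omega_i$ and $\omega_i'$. Given the lists, there are at most $e^{H(2ns)}$ vectors $(D_i(f))_i$, and $\E e^{\sigma_iD-D^2/2}\leq1$ for every real $D$. The claim follows. \hfill$\blacksquare$

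\medskip
Now let $\omega$ list the $K^2$ duels between labels at an input $X\sim\mu$, under a simulated noise vector $\xi$. Two scores that agree on these duels choose the same label. This coupling gives $\E\,\TV(p_g(X),p_{\bar f}(X))\leq2H(2nK^2)/n$. Apply Lemma \ref{lem:select} to $\{p_f:f\in\widehat\F\}$ on the other $n$ examples, use the triangle inequality for $h$, and take the infimum over $\bar f$.

\subsection*{Proof of Lemma \ref{lem:ticket}}

(i) Fix $f,x,j$ and drop them from the notation. Let $B$ be a set of tickets of finite positive measure, and let $R^B(z)=\lambda\{z'\in B:z'\succ z\}$. Independent uniform tickets $Z_0,\ldots,Z_k$ from $B$ are almost surely distinct. By exchangeability,
\[
\E\big[(R^B(Z_0)/\lambda(B))^k\big]=\p\{Z_1,\ldots,Z_k\text{ all beat }Z_0\}=1/(k+1).
\]
These are the moments of the uniform law, so that
\begin{equation}\label{eq:uniform}
R^B\text{ maps the restriction of }\lambda\text{ to }B\text{ onto the Lebesgue measure on }[0,\lambda(B)].
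\end{equation}
This shows in particular that \eqref{eq:restricted} is a probability vector.

The tickets of label $k$ that beat $z=(y,\tau)$ form an initial interval. Denote its length by $\alpha_k(z)$, so that $\alpha_y(z)=\tau$ and $R=\sum_k\alpha_k$. For $B=\Y\times(0,2t]$ we have $R^B=\sum_k\min\{\alpha_k,2t\}$. Hence $\{R\leq t\}=\{z\in B:R^B(z)\leq t\}$, which has measure $t$ by \eqref{eq:uniform}. Since $\kappa(\infty)=0$, it follows that $\int\kappa(R)d\lambda=1$.

(ii) Given $x$ and the class $j$, let $Q_y$ be the quantile function of $\xi_y$. We may write $\xi_y=Q_y(e^{-\tau_y})$ with independent standard exponential variables $\tau_y$. Set $u_{f,j}(x,y,\tau)=f(x,y)+Q_y(e^{-\tau})$. The chosen label is that of the best among the tickets $(k,\tau_k)$. It equals $y$ with probability
\[
\int_0^\infty e^{-\tau}\prod_{k\neq y}e^{-\alpha_k(y,\tau)}\,d\tau=\int_0^\infty e^{-R(y,\tau)}\,d\tau .
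\]
Averaging over $j$ gives \eqref{eq:ticket}. A duel between tickets of labels $k$ and $l$ compares $f(x,k)-f(x,l)$, strictly or weakly, with a threshold that does not depend on $f$. This yields Assumption \ref{hyp:vc}.

\subsection*{Proof of Lemma \ref{lem:size}}

If $\sum_y\ell(x,y)>8mL$, then $E_x$ contains a pool $S$. Draw $Z_0,\ldots,Z_{2m}$ independently and uniformly from $S$. For any $f$, at most $m$ of these tickets are the best of the list in at least one of the $m$ orders. By exchangeability, $f$ eliminates $Z_0$ against the challengers $Z_1,\ldots,Z_{2m}$ with probability at least $1-m/(2m+1)>1/2$. Averaging over $f=f_T$ gives $\E\,\pi_x(Z_0,S)>1/2$, which contradicts $S\subset E_x$.

\subsection*{Proof of Theorem \ref{thm:main}}

Fix any $\bar f\in\F$. Write $\bar p=p_{\bar f}$, $\bar a=a_{\bar f}$ and
\[
\rho=h^2(\eta,\bar p)+\frac dn\log\frac{emn}{d}.
\]
Since the estimator does not depend on $\bar f$, it suffices to bound its risk by $C\rho$. We have $n/d\leq L\leq2n/d$. Consequently,
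\begin{equation}\label{eq:H}
1/L\leq\rho,\qquad\text{and}\qquad H(s)\leq Cn\rho\quad\text{for }d\leq s\leq2nmM=2^{17}nm^5L^8 .
\end{equation}
Every argument of $H$ below lies in this range. Lemma \ref{lem:ticket} and the monotonicity of ranks in $\tau$ give
\begin{equation}\label{eq:quota}
\sum_ya_{f,j}(x,y)=L,\qquad
\tau<a_{f,j}(x,y)\ \Rightarrow\ R_{f,j}(x,y,\tau)\leq L\ \Rightarrow\ \tau\leq a_{f,j}(x,y).
\end{equation}
Let $\varepsilon_y(x)$ be the contribution to $\bar p_y(x)$, in \eqref{eq:ticket}, of the tickets of rank larger than $L$. As $\kappa\leq1$ and $\kappa$ has mean at most one,
\begin{equation}\label{eq:tail}
\bar p_y(x)\leq\bar a(x,y)+\varepsilon_y(x),\qquad\sum_y\varepsilon_y(x)=\int_L^\infty\kappa(t)dt\leq1/L .
\end{equation}

The first lemma shows that no score dominates $\bar f$ often, even if it is chosen after seeing the data.

\begin{lemma}\label{lem:dom}
For i.i.d. examples $(X_i,Y_i)$, $1\leq i\leq n+1$, let
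\[
W=\max_{f\in\F}\#\{i:\ f\text{ dominates }\bar f\text{ at }(X_i,Y_i)\}.
\]
Then $\E W\leq Cn\rho$.
\end{lemma}

\noindent{\bf Proof.} Call $(x,y)$ \textit{regular} if $0<\eta_y(x)\leq8\bar a(x,y)$. If $\eta_y>4\bar p_y$, then $\eta_y\leq4(\sqrt{\eta_y}-\sqrt{\bar p_y})^2$. If $8\bar a<\eta_y\leq4\bar p_y$, then $\eta_y\leq8\varepsilon_y$ by \eqref{eq:tail}. Hence
\begin{equation}\label{eq:irregular}
\p\{(X,Y)\text{ is not regular}\}\leq8h^2(\eta,\bar p)+8/L\leq C\rho .
\end{equation}

Extend each example to a row of $mL$ labels: set $Y_{i,1}=Y_i$ and draw $Y_{i,2},\ldots,Y_{i,mL}$ independently from $\eta(X_i)$. Give each regular position $s$ the ticket $z_{i,s}=(Y_{i,s},N\bar a(X_i,Y_{i,s}))$. Say that $s$ \textit{leads} row $i$ for $f$ if it is regular and, for some $j$, its ticket beats those of all other regular positions in the order $\succ_{f,X_i,j}$. For each $f$, a row has at most $m$ leaders.

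Condition on the original examples and let $f$ attain $W$. Suppose that $(X_i,Y_i)$ is regular and that $f$ dominates $\bar f$ there. By \eqref{eq:quota}, there is a class $j$ with $R_{f,j}(X_i,z_{i,1})\leq L$. If $z_{i,1}$ fails to beat a regular $z_{i,s}$ in this order, then $z_{i,s}$ has rank at most $L$ too. By \eqref{eq:quota} and regularity, its label $y$ then satisfies
\[
\eta_y(X_i)\leq8\bar a(X_i,y)\leq8a_{f,j}(X_i,y)/N .
\]
Such labels have total probability at most $8L/N$. By a union bound over $s\geq2$, position $1$ leads row $i$ with conditional probability at least $1-8mL^2/N=1/2$. With \eqref{eq:irregular}, we get
\begin{equation}\label{eq:leader}
\E W\leq Cn\rho+2\,\E\max_{f\in\F}\#\{i:\text{ position }1\text{ leads row }i\text{ for }f\}.
\end{equation}

The last expectation is unchanged if, in each row, position $1$ is replaced by an independent uniform position. Condition on all rows. The leaders are determined by at most $(n+1)m^3L^2$ comparisons. For each pattern of outcomes, the count is a sum of $n+1$ independent Bernoulli variables with means at most $1/L$, so its exponential has expectation at most $\exp(2(n+1)/L)$. The expected maximum in \eqref{eq:leader} is thus at most
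\[
H\big((n+1)m^3L^2\big)+2(n+1)/L\leq Cn\rho,
\]
by \eqref{eq:H}. \hfill$\blacksquare$

\medskip
The second lemma transfers this property to a new input. Its proof adapts the leave-one-out analysis of bagging that \cite{Montasser} and \cite{HS26} developed for adversarially robust classification. Random challengers take the place of their adversarial perturbations.

\begin{lemma}\label{lem:env}
If $(X,Y)$ is independent of the first block, then $\p\{\bar a(X,Y)>b(X,Y)\}\leq C\rho$, the probability being taken over the block as well.
\end{lemma}

\noindent{\bf Proof.} Take $n+1$ examples, and let a superscript $(i)$ denote the objects built from all of them but the $i$-th. Set
\[
I=\{i:\ \bar a(X_i,Y_i)>b^{(i)}(X_i,Y_i)\}.
\]
By exchangeability, the probability to be bounded is $\E|I|/(n+1)$. We bound $|I|$ for a fixed sample.

For $i\in I$, let $z_i=(Y_i,\bar a(X_i,Y_i)/(2N))$. Its second coordinate exceeds $\ell^{(i)}(X_i,Y_i)$, so it does not survive: there is a pool $S_i$ with $\pi^{(i)}_{X_i}(z_i,S_i)\geq1/2$. Draw $2m$ challengers from each $S_i$, and let $\chi_i(f)$ indicate that $f$ eliminates $z_i$ at $X_i$. Independently, draw a uniform subset $T$ of $\{1,\ldots,n+1\}$. Given $i\notin T$, the set $T$ is a uniform subset of the other $n$ indices. Therefore
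\begin{equation}\label{eq:out}
\E\sum_{i\in I\setminus T}\chi_i(f_T)\geq|I|/4 .
\end{equation}

Since $\bar f$ is a candidate in \eqref{eq:voter}, the minimum there is at most $W$. In particular, $\bar f$ dominates $f_T$ at no more than $W$ indices of $T$. At any other $i\in I\cap T$, we have $a_{f_T}(X_i,Y_i)\geq\bar a(X_i,Y_i)/N$. By \eqref{eq:quota}, $z_i$ then has rank at most $L$ under $f_T$ in some class. In this class, each challenger beats $z_i$ with probability at most $L/(8mL)$. Given $T$, elimination thus has probability at most $1/4$. It follows that
\begin{equation}\label{eq:in}
\E\sum_{i\in I\cap T}\chi_i(f_T)\leq W+|I|/8 .
\end{equation}

Let $\sigma_i=1$ if $i\notin T$ and $\sigma_i=-1$ otherwise. These are independent uniform signs, independent of the challengers. Given the challengers, the vector $(\chi_i(f))_{i\in I}$ takes at most $e^{H_0}$ values, where $H_0=H(2m^2(n+1))$. Subtracting \eqref{eq:in} from \eqref{eq:out} and using the maximal inequality for Rademacher sums,
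\[
\frac{|I|}{8}-W\leq\E\max_{f\in\F}\sum_{i\in I}\sigma_i\chi_i(f)\leq\sqrt{2|I|H_0}\leq\frac{|I|}{16}+8H_0 .
\]
Hence $|I|\leq16W+128H_0$. We conclude with Lemma \ref{lem:dom} and \eqref{eq:H}. \hfill$\blacksquare$

\medskip\noindent{\bf Restriction preserves $\bar p$.} Restricting to $B_x$ can only lower ranks, and $\kappa$ is nonincreasing. If $\bar a(x,y)\leq b(x,y)$, then $B_x$ contains every ticket of label $y$ whose rank under $\bar f$ is at most $L$ in some class. In that case $q_{\bar f,y}(x)\geq\bar p_y(x)-\varepsilon_y(x)$. By \eqref{eq:tail},
\[
\TV(\bar p(x),q_{\bar f}(x))=\sum_y\big(\bar p_y(x)-q_{\bar f,y}(x)\big)_+\leq\frac1L+\sum_y\bar p_y(x)\,\I\{\bar a(x,y)>b(x,y)\}.
\]
Using $\bar p_y\leq2\eta_y+2(\sqrt{\bar p_y}-\sqrt{\eta_y})^2$ and Lemma \ref{lem:env}, we obtain
\begin{equation}\label{eq:approx}
\E\,h^2(\bar p,q_{\bar f})\leq1/L+2\,\p\{\bar a(X,Y)>b(X,Y)\}+4h^2(\eta,\bar p)\leq C\rho .
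\end{equation}

\medskip\noindent{\bf Duels control the restricted model.} Let $\delta_x(f,g)$ be the maximum over $j$ of the probability that $\succ_{f,x,j}$ and $\succ_{g,x,j}$ disagree on two independent uniform tickets from $B_x$. We claim that
\begin{equation}\label{eq:continuity}
\TV(q_f(x),q_g(x))\leq\Lambda\sqrt{\delta_x(f,g)} .
\end{equation}
Fix $j$ and $t\in(0,1)$, and let $A_f=\{z\in B_x:\kappa(R^B_{f,j}(x,z))>t\}$. By \eqref{eq:uniform}, $A_f$ and $A_g$ have the same measure, so $A_f\setminus A_g$ and $A_g\setminus A_f$ have a common measure $\gamma$. Under $f$, every ticket of the first of these two sets beats every ticket of the second. Under $g$, the reverse holds. Thus $\gamma^2\leq\Lambda^2\delta_x(f,g)$. Integrating over $t$ gives
\[
\frac12\int_{B_x}\big|\kappa(R^B_{f,j})-\kappa(R^B_{g,j})\big|\,d\lambda\leq\Lambda\sqrt{\delta_x(f,g)},
\]
and \eqref{eq:continuity} follows by averaging over $j$.

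\medskip\noindent{\bf Cover and selection.} Condition on the first block. Apply Lemma \ref{lem:cover} to the lists of $mM$ comparisons drawn in step 3 of Fig. \ref{fig:algo}, and let $g\in\widehat\F$ be the representative of $\bar f$. If $\delta_x(g,\bar f)\geq1/M$, a fresh list at $x$ reveals a disagreement with probability at least $1-(1-1/M)^M\geq1/2$. Hence $\p\{\delta_X(g,\bar f)\geq1/M\}\leq4H(2nmM)/n$. With \eqref{eq:continuity} and $\Lambda/\sqrt M=1/L$,
\begin{equation}\label{eq:net}
\E\,h^2(q_{\bar f},q_g)\leq1/L+4H(2nmM)/n\leq C\rho .
\end{equation}
The triangle inequality, \eqref{eq:approx} and \eqref{eq:net} give $\E\,h^2(\eta,q_g)\leq C\rho$. Finally, $\log|\widehat\F|\leq H(nmM)\leq Cn\rho$, and the third block is independent of the candidates. Lemma \ref{lem:select} yields $\E\,h^2(\eta,\widehat\eta)\leq C\rho$. The statement on random utility models follows from Lemma \ref{lem:ticket}.

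\subsection*{Proof of Theorem \ref{thm:minimax}}

If $n<3d$, the upper bound follows from $h^2\leq1$. Otherwise, apply Theorem \ref{thm:main} when $m\leq K$ and Proposition \ref{prop:base} when $m>K$, with blocks of size $\lfloor n/3\rfloor$.

\medskip\noindent{\bf Reduction to dimension one.} Suppose that, on an input space $\X_0$ with law $\mu_0$, we have $J\geq4$ scores forming a class of pairwise dimension at most one. Suppose that their conditional laws are at mutual squared Hellinger distance at least $\alpha$. Suppose also that each has $\mu_0$-averaged Kullback--Leibler divergence at most $\beta$ from a common reference law, where
\begin{equation}\label{eq:fano}
n\beta/d\leq(\log J)/4 .
\end{equation}
Take $d$ disjoint copies of $\X_0$, each of probability $1/d$, and use the score with index $\theta_k$ on the $k$-th copy. A shattered set has at most one point in each copy, so the resulting class has pairwise dimension at most $d$.

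Draw the $\theta_k$ independently and uniformly. Given the other indices, the mutual information between $\theta_k$ and the sample is at most $n\beta/d$. By Fano's inequality, any guess of $\theta_k$ is wrong with probability at least $1-(n\beta/d+\log2)/\log J\geq1/4$. Guess the index whose law is closest to $\widehat\eta$ on the $k$-th copy. A wrong guess implies a squared distance at least $\alpha/4$ on that copy. Averaging over $k$, the minimax risk is at least $\alpha/16$.

\medskip\noindent{\bf The term $\log(en/d)$.} Let the noise be i.i.d. standard Gaussian and let $\mu_0$ be uniform on $\X_0=\{1,\ldots,J\}$. All labels but the first have score zero. Choose $f_\theta(x,1)$ so that label $1$ has probability $3/4$ if $x=\theta$ and $1/2$ otherwise. The set of $\theta$ satisfying a given comparison, or its complement, has at most one element. No two comparisons can then be shattered.

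The reference law gives probability $1/2$ to label $1$ everywhere. Bounding the divergence by $\chi^2$, we may take $\beta=1/(4J)$. Since $1-\sqrt{3/8}-\sqrt{1/8}\geq1/32$, we may take $\alpha=1/(16J)$. With $r=n/d$, choose $J=\lceil4r/\log(er)\rceil$. Then $4\leq J\leq5r/\log(er)$ and $J\geq\sqrt{er}$, so that $J\log J\geq r$ and \eqref{eq:fano} holds. Therefore, for all $m$ and $K$,
\begin{equation}\label{eq:lb1}
\mathcal{M}(n,d,K,m)\geq c\,(d/n)\log(en/d).
\end{equation}

\medskip\noindent{\bf The term $\log\min\{m,K\}$.} If $\min\{m,K\}<32$, then \eqref{eq:lb1} suffices. Otherwise, let $J\geq4$ be the largest power of two with $8J\leq\min\{m,K\}$, so that $\min\{m,K\}\leq J^3$. Let $(s_{\theta,i})$ be a Hadamard matrix, with $0\leq\theta<J$ and $1\leq i\leq J$. Define laws on $\{1,\ldots,2J+2\}$ by
\[
\nu_\theta(1)=\frac18+\frac{\theta}{4J},\quad
\nu_\theta(2i)=\frac{2+s_{\theta,i}}{8J},\quad
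\nu_\theta(2i+1)=\frac{2-s_{\theta,i}}{8J},\quad
\nu_\theta(2J+2)=\frac38-\frac{\theta}{4J}.
\]
Their distribution functions $F_\theta$ take values that are multiples of $1/(8J)$. For $y\leq2J+1$, $F_\theta(y)$ is the sum of $\theta/(4J)$, a term free of $\theta$, and a term of absolute value at most $1/(8J)$. Hence $F_\theta(y)$ is nondecreasing in $\theta$.

Let $G$ be uniform on $\{(i-1/2)/(8J):1\leq i\leq8J\}$. For $y\leq2J+2$, set
\[
\xi_y=yG,\qquad f_\theta(y)=-\sum_{l<y}F_\theta(l).
\]
Any further labels get score $-1$ and noise $0$, and are never chosen. Given $G$ the noise is deterministic, so it has $8J\leq m$ classes. The utility of label $y+1$ minus that of label $y$ is $G-F_\theta(y)$. Thus $y$ is chosen exactly when $F_\theta(y-1)<G<F_\theta(y)$, which has probability $\nu_\theta(y)$. Every score difference is monotone in $\theta$. Two comparisons therefore have at most three outcome patterns, and the pairwise dimension is at most one.

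Let $\X_0$ have two points. At the first, of probability $\gamma=\min\{1,(d/n)\log J\}$, use the scores above. At the second, use a score that does not depend on $\theta$, and let the reference law be the corresponding one. At the first point, the reference law puts mass $1/4$ on labels $1$ and $2J+2$, and $1/(4J)$ on each label in between. All likelihood ratios lie in $[1/2,3/2]$, so we may take $\beta=\gamma/4$, and \eqref{eq:fano} holds. Two rows of the Hadamard matrix differ in $J/2$ places. The squared distance between two of the $\nu_\theta$ is thus at least $(\sqrt3-1)^2/16\geq1/32$, and we may take $\alpha=\gamma/32$. We obtain
\[
\mathcal{M}(n,d,K,m)\geq c\min\big\{1,\ (d/n)\log\min\{m,K\}\big\}.
\]
Together with \eqref{eq:lb1}, this proves the theorem.

For Remark \ref{rem:gauss}, take $K=2J+2$, let $G$ be standard Gaussian with distribution function $\Phi$, and replace $F_\theta(l)$ by $\Phi^{-1}(F_\theta(l))$ in the scores. The laws $\nu_\theta$ and the monotonicity in $\theta$ are unchanged.

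\subsection*{Proof of Proposition \ref{prop:proper}}

Let $\X=\{1,\ldots,4n\}$. The labels are a symbol $*$ and the subsets $A\subset\X$ of size $2n$, so that $K\leq16^n$. For $t>0$, define
\[
f_A(x,*)=t,\qquad f_A(x,A)=2t\,\I\{x\in A\},\qquad f_A(x,y)=0\text{ for all other labels }y.
\]
For $k\neq l$, the difference $f_A(x,k)-f_A(x,l)$ takes one common value, except that it may be larger for $A=k$ and smaller for $A=l$. The set of $A$ satisfying a comparison, or its complement, thus has at most one element. The pairwise dimension is at most one.

As $t\to\infty$, $p_{f_A}(x)$ tends to the point mass at $A$ if $x\in A$, and at $*$ otherwise. Consider this limit first. Draw $A$ uniformly, and let $\mu$ be uniform on $\X\setminus A$. All observed labels equal $*$. If $s\leq n$ distinct inputs are observed, the posterior law of $\X\setminus A$ is uniform over the sets of size $2n$ that contain them. Every input therefore lies outside $A$ with posterior probability at least $(2n-s)/(4n-s)\geq1/3$. The loss of an output $f_{A'}$ is $|A'\setminus A|/(2n)$, so the Bayes risk is at least $1/3$. In the same limit, two distinct members of the model are mutually singular on $A\cup A'$. Their squared distance under the uniform law on $\X$ is then at least $1/2$.

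Since all the sets involved are finite, the sample laws and the losses converge uniformly as $t\to\infty$. Both claims hold for $t$ large enough.

\end{document}
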